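# Global Optimality in Mutual Information Optimal Density Control of Linear Systems: A Contraction–Expansion Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mutual information (MI) optimal density control of a noiseless discrete-time linear system with no restriction on the priors. Enami and Kashima restricted the priors to be Gaussian and obtained coordinate-wise optimal solutions by alternating optimization. We determine when such a solution solves the unrestricted problem. For a fully actuated system with at least two steps, a nondegenerate solution is globally optimal if and only if the eigenvalues of its closed-loop transition matrix, taken relative to the free dynamics, lie on one side of 1. Otherwise it is not even locally optimal. For a small MI weight, the same dichotomy governs non-Gaussian marginals, with the Jacobian of the optimal transport map in place of that matrix. We also compute the loss caused by Gaussian priors, up to a constant independent of the marginals. It is proportional to the smaller of the logarithmic expansion and the logarithmic contraction of the transport map.

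## 1. Introduction

Density control steers the distribution of a state to a prescribed target. With an entropy regularizer it is a convex problem, equivalent to a Schrödinger bridge [2]. Enami and Kashima [1] replaced the entropy by the mutual information between state and input. This amounts to optimizing the prior, or equivalently the noise law of the reference process, and it destroys convexity. They worked with Gaussian marginals and Gaussian priors and proved that nondegenerate cluster points of alternating optimization are coordinate-wise optimal.

Three questions remain. Is such a point globally optimal? Is anything lost by using Gaussian priors? What happens for other marginals? The second question matters because the KL cost becomes mutual information only after minimization over *all* priors.

Related work does not answer these questions. Gaussian priors are also assumed in [3, 4]. A per-stage MI cost with an average-cost criterion is studied in [5, 6], and [6] leaves open when linear controllers are optimal. Directed information leads to a semidefinite program [7], but it does not charge for information that earlier inputs have already revealed. Witsenhausen's example [8, 9] shows that linear policies can fail in Gaussian problems; see [10] for recent work on when they succeed. That example has noisy observations, whereas our controller sees the exact state.

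**Contributions.** We obtain the following results.

1. We give a necessary and sufficient condition for a nondegenerate coordinate-wise optimum of a fully actuated system to be optimal among all policies and priors. It holds in every dimension and for every MI weight (Theorem 1).
2. We convert this condition into conditions on the problem data. Under them, the algorithm of [1] converges to the unique solution of the unrestricted problem (Theorem 2 and Corollary 1).
3. For non-Gaussian marginals, we expand the optimal value up to $o(1)$ when the transport map is a contraction or an expansion. We prove that the expansion fails when the map does both (Theorem 3).
4. We give matching bounds on the loss caused by Gaussian priors (Theorem 4). In particular, the loss is unbounded.

The lower bounds adapt Ozarow's auxiliary variable from multiple description coding [11, 12]. Testing Gaussian optimality with Hermite perturbations follows [13], and the use of quantizers is in the spirit of [9].

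**Organization.** Section 2 formulates the problem, and Section 3 derives a lower bound for arbitrary policies. Section 4 treats Gaussian marginals, and Section 5 treats general ones. Section 6 quantifies the loss. Section 7 gives an example, and Section 8 concludes.

**Notation.** We write $\mathcal D[\cdot\|\cdot]$, $\mathcal I$, $h$ and $H$ for KL divergence, mutual information, differential entropy and discrete entropy. The total correlation $\mathcal C(v_1,\dots,v_l)$ is the divergence of the joint law from the product of its marginals, and $\mathcal C(\cdot|z)$ is its conditional version. The determinant is $|A|$, the Euclidean and spectral norms are $\|\cdot\|$, and $\|v\|_A^2=v^\top Av$. A law and its density share a symbol.

A matrix with positive real eigenvalues, none equal to 1, is *one-sided* if they all lie on the same side of 1, and *two-sided* otherwise. We often use the maximum entropy bound
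$$h(v)\le \tfrac12\log|2\pi V|+\tfrac12\mathbb E\|v\|^2_{V^{-1}},\qquad V\succ0. \tag{1}$$

## 2. Formulation of MI Optimal Density Control with Unrestricted Priors

**Problem 1.** Given $\varepsilon>0$, find a policy $\pi=\{\pi_k\}_{k=0}^{T-1}$ and probability distributions $\rho=\{\rho_k\}_{k=0}^{T-1}$ on $\mathbb R^m$ that solve
$$J^*_\varepsilon:=\inf_{\pi,\rho}\ \sum_{k=0}^{T-1}\mathbb E\Big[\frac{\|u_k\|^2}{2\varepsilon}+\mathcal D[\pi_k(\cdot|x_k)\|\rho_k]\Big]$$
$$\text{s.t. } x_{k+1}=A_kx_k+B_ku_k\in\mathbb R^n,\quad u_k\sim\pi_k(\cdot|x_k),\quad x_0\sim\mu_{\rm ini},\quad x_T\sim\mu_{\rm fin}.$$

The best $\rho_k$ is the law of $u_k$, and the KL term then equals $\mathcal I(x_k;u_k)$. The value $\varepsilon=1$ used in [1] is obtained by rescaling the input.

Throughout, the marginals have bounded densities and finite second moments, each $A_k$ is invertible, and each $B_k$ has full column rank. With $\Phi_k=A_{T-1}\cdots A_k$ and $\Phi_T=I$, we assume that
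$$\mathcal G=\sum_k\Phi_{k+1}B_kB_k^\top\Phi_{k+1}^\top\succ0.$$
The system is *fully actuated* if $m=n$.

Replacing $x_k$ by $\mathcal G^{-1/2}\Phi_kx_k$ leaves the cost unchanged and gives
$$x_{k+1}=x_k+G_ku_k,\qquad GG^\top=I,\quad G=[G_0\ \cdots\ G_{T-1}]. \tag{2}$$
We use these coordinates from now on and denote the transformed marginals by $\mu_0,\mu_T$. Stack the inputs into $u$ and put
$$s=x_T-x_0=Gu,\qquad \zeta=u-G^\top s\in\ker G.$$

A *plan* is a law $P$ of $(x_0,u)$ with finite second moments such that $x_0\sim\mu_0$ and $x_0+Gu\sim\mu_T$. Define
$$F(P)=\frac{\mathbb E\|u\|^2}{2\varepsilon}+\mathcal C(x_0,u_0,\dots,u_{T-1}),$$
$$F_\rho(P)=\frac{\mathbb E\|u\|^2}{2\varepsilon}+\mathcal D[P\|\mu_0\otimes\rho_0\otimes\cdots\otimes\rho_{T-1}]=F(P)+\sum_k\mathcal D[P_{u_k}\|\rho_k]. \tag{3}$$
When $\mu_0=\mathcal N(0,\Sigma_0)$ and $\mu_T=\mathcal N(0,\Sigma_T)$, let $J^{\mathcal N}_\varepsilon$ be the optimal value with centered, possibly degenerate, Gaussian priors. This is the problem of [1].

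**Lemma 1.**

(a) $J^*_\varepsilon=\inf_PF(P)$. For Gaussian marginals, $J^{\mathcal N}_\varepsilon$ is the minimum of $F$ over centered Gaussian plans.

(b) The law $P^{\rm rev}$ of $(x_T,-u)$ is a plan from $\mu_T$ to $\mu_0$, and $F(P)=F(P^{\rm rev})+h(\mu_0)-h(\mu_T)$.

*Proof.* (a) The chain rule gives
$$\mathcal C(x_0,u_0,\dots,u_{T-1})=\sum_k\mathcal I(x_0,u_0,\dots,u_{k-1};u_k)\ge\sum_k\mathcal I(x_k;u_k),$$
with equality if $P$ is generated by a policy. Conversely, for any plan, the policy $\pi_k=P(u_k\in\cdot\,|x_k)$ reproduces the law of every pair $(x_k,u_k)$, by induction on $k$. This proves the first claim. The same argument applies to $F_\rho$ for fixed $\rho$.

For Gaussian priors and marginals, replacing $P$ by the centered Gaussian plan with the same second moments does not increase $F_\rho$. The minimum is attained because the energy bounds the covariance and $F$ is lower semicontinuous.

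(b) The total correlation equals $\mathcal C(u_0,\dots,u_{T-1})+h(\mu_0)-h(x_0|u)$, and $h(x_0|u)=h(x_T|u)$. ∎

**Remark 1.** The state path determines $(x_0,u)$ bijectively. Hence $F_\rho$ is the generalized Schrödinger bridge cost of [1, Section 4] for a reference process with noise laws $\rho_k$. All results below therefore apply to reference refinement over arbitrary noise laws.

## 3. Lower Bound for Arbitrary Policies

For laws $\nu,\mu$ on $\mathbb R^n$, define the entropic transport cost
$$\mathcal E(\nu,\mu)=\inf\big\{\varepsilon^{-1}\mathbb E[z^\top x]+\mathcal I(z;x):\ z\sim\nu,\ x\sim\mu\big\}.$$

**Proposition 1.** Let $z\sim\nu$ have a bounded density and finite second moment. Then
$$J^*_\varepsilon\ge\sum_kh(G_k^\top z)-\frac{Tm}2\log2\pi\varepsilon-\frac{\mathbb E\|z\|^2}{2\varepsilon}+h(\mu_0)-h(\mu_T)+\mathcal E(\nu,\mu_T)-\mathcal E(\nu,\mu_0). \tag{4}$$

*Proof.* Fix a plan with $F(P)<\infty$ and a coupling of $(z,x_0)$ with finite mutual information. Join them so that $z$ and $u$ are conditionally independent given $x_0$. The chain rule gives
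$$\mathcal C(u_0,\dots,u_{T-1})+\mathcal I(z;u)=\sum_k\mathcal I(z;u_k)+\mathcal C(u_0,\dots,u_{T-1}|z)$$
and $\mathcal I(x_0;u)=\mathcal I(z;u)+\mathcal I(x_0;u|z)$. All terms are finite, so
$$\mathcal C(x_0,u_0,\dots,u_{T-1})=\sum_k\mathcal I(z;u_k)+\mathcal I(x_0;u|z)+\mathcal C(u_0,\dots,u_{T-1}|z). \tag{5}$$
Since $h(x_0|u,z)=h(x_T|u,z)$, we have
$$\mathcal I(x_0;u|z)=h(x_0|z)-h(x_T|z)+\mathcal I(x_T;u|z).$$
By (2), $\|u\|^2=\sum_k\|u_k-G_k^\top z\|^2+2z^\top(x_T-x_0)-\|z\|^2$. Therefore
$$\begin{aligned}F(P)={}&\sum_k\Big\{\mathcal I(z;u_k)+\frac{\mathbb E\|u_k-G_k^\top z\|^2}{2\varepsilon}\Big\}+\mathcal C(x_T,u_0,\dots,u_{T-1}|z)\\&+\Big\{\frac{\mathbb E[z^\top x_T]}\varepsilon+\mathcal I(z;x_T)\Big\}-\Big\{\frac{\mathbb E[z^\top x_0]}\varepsilon+\mathcal I(z;x_0)\Big\}\\&-\frac{\mathbb E\|z\|^2}{2\varepsilon}+h(\mu_0)-h(\mu_T).\end{aligned} \tag{6}$$

Now $\mathcal I(z;u_k)\ge h(G_k^\top z)-h(G_k^\top z-u_k)$. By (1), the $k$th summand is thus at least $h(G_k^\top z)-\frac m2\log2\pi\varepsilon$. The conditional total correlation is nonnegative, and the bracket containing $x_T$ is at least $\mathcal E(\nu,\mu_T)$. Optimizing the coupling of $(z,x_0)$ gives (4). ∎

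**Remark 2.** Suppose that the coupling of $(z,x_0)$ is optimal. Then $F(P)$ equals the right side of (4) if and only if the following hold.

- (E1) $x_T,u_0,\dots,u_{T-1}$ are conditionally independent given $z$.
- (E2) The coupling of $(z,x_T)$ is optimal.
- (E3) Each $u_k$ depends on $z$ only through $G_k^\top z$, and $G_k^\top z-u_k\sim\mathcal N(0,\varepsilon I)$ is independent of $u_k$.

## 4. Global Optimality of Gaussian Priors

In this section the marginals are Gaussian. A *nondegenerate fixed point* is a pair $(\pi,\rho)$ with $\rho_k=\mathcal N(0,R_k)$, $R_k\succ0$, such that $\pi$ is optimal for $\rho$ and $\rho_k$ is the law of $u_k$ under $\pi$. We use the following results of [1, Sections 3.1 and 3.4].

- For nondegenerate Gaussian priors, the optimal policy is unique and has the form $\mathcal N(K_kx,V_k)$ with $V_k\succ0$.
- Alternating optimization started from such priors has a cluster point. Every cluster point is feasible and has its input laws as priors. If these are nondegenerate, it is a fixed point.

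The feasibility hypothesis of [1] holds here because nondegenerate Gaussian plans exist.

Define $\Psi=\mathrm{Cov}(x_T,x_0)\Sigma_0^{-1}$. In the original coordinates, $\Psi$ is similar to
$$(A_{T-1}+B_{T-1}K_{T-1})\cdots(A_0+B_0K_0)\,(A_{T-1}\cdots A_0)^{-1}.$$

### 4.1 Structure of Nondegenerate Fixed Points

For a nondegenerate fixed point with plan $P$, put
$$N_k=(\varepsilon^{-1}I+R_k^{-1})^{-1},\qquad N=\mathrm{diag}(N_0,\dots,N_{T-1}),$$
$$\Gamma=GNG^\top,\qquad \xi=\Gamma^{-1}s,\qquad \Lambda=\mathrm{Cov}(\xi)-\Gamma^{-1}.$$

**Lemma 2.** There are symmetric $\Pi_0,\Pi_T$ with $\Pi_0+\Pi_T\succ0$ such that
$$P(x_0,u)\propto\exp\{-\tfrac12(x_0^\top\Pi_0x_0+x_T^\top\Pi_Tx_T+u^\top N^{-1}u)\}. \tag{7}$$
Moreover,
$$\begin{gathered}\mathbb E[u|x_0,x_T]=NG^\top\xi,\qquad \mathrm{Cov}(u)=N+NG^\top\Lambda GN,\\ \varepsilon^2G_k^\top\Lambda G_k=R_k+\varepsilon I.\end{gathered} \tag{8}$$
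In particular, $\Lambda\succ0$ if $m=n$. Whenever $\Lambda\succ0$, the inverses $p=\Pi_0^{-1}$ and $q=\Pi_T^{-1}$ exist, and
$$\begin{gathered}\mathrm{Cov}(x_0,\xi)=p\Lambda,\quad \mathrm{Cov}(x_T,\xi)=-q\Lambda,\quad \mathrm{Cov}(x_0,x_T)=-p\Lambda q,\\ \Sigma_0=p+p\Lambda p,\quad \Sigma_T=q+q\Lambda q,\quad p+q+\Gamma=-\Lambda^{-1}.\end{gathered} \tag{9}$$
In that case $\Psi$ is one-sided if $\Pi_T$ is definite, and two-sided otherwise.

*Proof.* The plan $P$ is a nondegenerate Gaussian and minimizes $F_\rho$. On Gaussian plans, $2F_\rho$ is an affine function of the covariance minus its log-determinant. Lagrange multipliers for the linear constraints on $\mathrm{Cov}(x_0)$ and $\mathrm{Cov}(x_T)$ give (7). The matrix $\Pi_0+\Pi_T$ is the precision of $x_0$ given $u$, so it is positive definite.

By (7), the law of $u$ given $(x_0,x_T)$ is $\mathcal N(0,N)$ conditioned on $Gu=s$. This gives the first two identities in (8). The third follows from $\mathrm{Cov}(u_k)=R_k$.

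The density of $(x_0,x_T)$ is proportional to
$$\exp\{-\tfrac12(x_0^\top\Pi_0x_0+x_T^\top\Pi_Tx_T+s^\top\Gamma^{-1}s)\}.$$
Multiplying its precision by its covariance gives
$$\mathbb E[(\Pi_0x_0-\xi)x_0^\top]=I=\mathbb E[(\Pi_Tx_T+\xi)x_T^\top],$$
$$\mathbb E[(\Pi_0x_0-\xi)x_T^\top]=0=\mathbb E[(\Pi_Tx_T+\xi)x_0^\top].$$
Subtraction yields $\Pi_0\mathrm{Cov}(x_0,\xi)=\Lambda=-\Pi_T\mathrm{Cov}(x_T,\xi)$. This proves invertibility, and substituting back gives the first five identities in (9). The last follows from $\mathrm{Cov}(s,\xi)=I+\Gamma\Lambda$.

Finally, $\Psi=(\Pi_T+\Gamma^{-1})^{-1}\Gamma^{-1}$ is similar to the positive definite matrix $(I+\Gamma^{1/2}\Pi_T\Gamma^{1/2})^{-1}$. ∎

### 4.2 Optimality of One-Sided Fixed Points

**Proposition 2.** If $\Lambda\succ0$ and $\Psi$ is one-sided, then $P$ is the unique minimizer of $F$ over all plans.

*Proof.* If $\Pi_T\prec0$, then $\Pi_0\succ0$. Reversal exchanges $\Pi_0$ and $\Pi_T$ in (7) and preserves $R_k$ and $\Lambda$. By Lemma 1(b), we may thus assume $q\succ0$.

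Let $z\sim\nu=\mathcal N(0,\varepsilon^2\Lambda)$. Given $z$, draw independently
$$x_T\sim\mathcal N(-qz/\varepsilon,\,q),\qquad u_k\sim\mathcal N(N_kG_k^\top z/\varepsilon,\,N_k),$$
and set $x_0=x_T-Gu$. By (8) and (9), $(x_T,u)$ has the same covariance as under $P$. Hence $(x_0,u)\sim P$.

The joint density has the form $a(z)b(x_0,u)e^{-z^\top x_0/\varepsilon}$, so $z$ and $u$ are conditionally independent given $x_0$. The laws of $(z,x_0)$ and $(z,x_T)$ both have the form
$$\gamma^*(z,x)=a(z)b(x)e^{-z^\top x/\varepsilon},$$
with $\log a$ and $\log b$ quadratic. The cost of any coupling $\gamma$ with the same marginals exceeds that of $\gamma^*$ by $\mathcal D[\gamma\|\gamma^*]$. Both couplings are therefore uniquely optimal.

Condition (E1) holds by construction, and we have just shown (E2). By (8),
$$\mathrm{Cov}(G_k^\top z,u_k)=R_k,\qquad \mathrm{Cov}(G_k^\top z)=R_k+\varepsilon I,$$
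which gives (E3). Thus $P$ attains the bound (4).

Any other minimizer also satisfies (E1)–(E3). Condition (E2) determines the law of $(z,x_T)$. Condition (E3) determines the law of $u_k$ through its characteristic function, and then the law of $(z,u_k)$. Condition (E1) then determines the plan. ∎

### 4.3 Suboptimality of Two-Sided Fixed Points

We need perturbations that preserve both marginals exactly.

**Lemma 3.** Let $\kappa$ be a measure with a positive continuous density in Euclidean coordinates $(x,x',\zeta)$. Suppose that $g\in L^2(\kappa)$ is orthogonal to every bounded, compactly supported $b$ for which $b\kappa$ has zero $x$- and $x'$-marginals. Then $g=\phi(x)+\chi(x')$ a.e. for some measurable $\phi,\chi$.

*Proof.* The function $g$ is locally integrable. Test it against $b=\beta/\kappa$, with $\beta$ bounded and compactly supported. Functions with $\int\beta\,d\zeta=0$ show that $g$ does not depend on $\zeta$. Products $\beta_1(x)\beta_2(x')\beta_3(\zeta)$ with $\int\beta_1=\int\beta_2=0$ then give the additive form. ∎

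**Proposition 3.** Let $m=n$ and $T\ge2$, and suppose that $\Psi$ is two-sided. Then there is a bounded $g$ such that $P_t=(1+tg)P$ is a plan and $F(P_t)<F(P)$ for all small $t\ne0$.

*Proof.* Norms and inner products of functions are taken in $L^2(P)$. Let
$$\mathcal K=\{g\in L^2(P):\mathbb E[g|x_0]=\mathbb E[g|x_T]=0\}.$$

*Step 1: second variation.* For bounded $g\in\mathcal K$ and small $t$, $P_t$ is a plan. By (3) and (7),
$$\begin{aligned}F(P_t)-F(P)&=\mathcal D[P_t\|P]-\sum_k\mathcal D[(P_t)_{u_k}\|\rho_k]\\&=\frac{t^2}2\Big(\|g\|^2-\sum_k\|\mathbb E[g|u_k]\|^2\Big)+O(t^3).\end{aligned}$$
For a function $f_k$ of $u_k$, we have $\|\mathbb E[g|u_k]\|^2\ge2\langle g,f_k\rangle-\|f_k\|^2$. The expression in parentheses is therefore at most
$$\mathcal Q=\|g-f_0-f_1\|^2-2\langle f_0,f_1\rangle. \tag{10}$$

Bounded functions are dense in $\mathcal K$. Indeed, let $g'\in\mathcal K$ be orthogonal to all of them. Lemma 3 gives $g'=\phi(x_0)+\chi(x_T)$. As in [14], clip $\phi$ and $\chi$ to $[-j,j]$. The sum of the clipped functions is orthogonal to $g'$, is dominated by $|g'|$, and converges to $g'$ as $j\to\infty$. Hence $g'=0$. It thus suffices to find $g\in\mathcal K$ and $f_0,f_1$ with $\mathcal Q<0$.

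*Step 2: projection.* Put $c=\|\Sigma_0^{-1/2}\mathrm{Cov}(x_0,x_T)\Sigma_T^{-1/2}\|<1$. By Gebelein's inequality [15], any function of $x_0$ has correlation at most $c$ with any function of $x_T$. Suppose that centered $f_0,f_1$ satisfy
$$\langle f_0,f_1\rangle=1,\qquad \|\mathbb E[f_k|x_0]\|^2\le\delta,\qquad \|\mathbb E[f_k|x_T]\|^2\le\delta. \tag{11}$$
Let $r=r_0(x_0)+r_T(x_T)$ be the orthogonal projection of $f_0+f_1$ onto the closed space of such sums with centered terms. Put $S=\|r_0\|^2+\|r_T\|^2$. Then
$$(1-c)S\le\|r\|^2=\langle f_0+f_1,r\rangle\le\sqrt{8\delta S}.$$
Thus $g=f_0+f_1-r$ belongs to $\mathcal K$ and satisfies
$$\mathcal Q\le\frac{8\delta}{1-c}-2. \tag{12}$$
It remains to achieve (11) for arbitrarily small $\delta\in(0,1)$.

*Step 3: Hermite polynomials.* Define
$$\eta_k=\Lambda^{-1/2}G_k^{-\top}N_k^{-1}u_k,\qquad a=\Sigma_0^{-1/2}p\Lambda^{1/2},\qquad b=-\Sigma_T^{-1/2}q\Lambda^{1/2}.$$
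By (8) and (9), $\mathrm{Cov}(\eta_0,\eta_1)=I$. Moreover, $\mathbb E[\eta_k|x_0]$ and $\mathbb E[\eta_k|x_T]$ have covariances $\mathsf A=a^\top a$ and $\mathsf B=b^\top b$.

Since $\|ab^\top\|=c$, we have $\mathsf A\preceq c^2\mathsf B^{-1}$. Also $\mathsf B^{-1}=I+\Lambda^{-1/2}\Pi_T\Lambda^{-1/2}$. As $\Pi_T$ is indefinite, $\mathsf B$ has eigenvalues $\beta_1>1>\beta_2$, with unit eigenvectors $e_1,e_2$.

For a symmetric tensor $\psi$ of order $d$ and a centered Gaussian vector $v$, let $W_\psi(v)=\langle\psi,\,:\!v^{\otimes d}\!:\,\rangle/\sqrt{d!}$ be the Wick polynomial. For jointly Gaussian $v,w$, the standard identities [16, Chapters 3–4] are
$$\mathbb E[W_\psi(v)W_\psi(w)]=\langle\psi,\mathrm{Cov}(v,w)^{\otimes d}\psi\rangle,\qquad \mathbb E[W_\psi(v)|w]=W_\psi(\mathbb E[v|w]).$$

For every large $d$, there is $j\in\{0,\dots,d\}$ such that $\beta:=\beta_1^j\beta_2^{d-j}$ lies in $(\delta\beta_2/\beta_1,\delta]$. Let $\psi$ be the symmetrization of $e_1^{\otimes j}\otimes e_2^{\otimes(d-j)}$, scaled to unit norm, and put $f_k=W_\psi(\eta_k)$. Then $\langle f_0,f_1\rangle=1$ and $\|\mathbb E[f_k|x_T]\|^2=\beta\le\delta$. Finally,
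$$\|\mathbb E[f_k|x_0]\|^2=\langle\psi,\mathsf A^{\otimes d}\psi\rangle\le c^{2d}/\beta\le\delta$$
for large $d$. This proves (11). ∎

Lemma 2 and Propositions 2 and 3 together give the first main result.

**Theorem 1.** Let $m=n$, $T\ge2$ and $\varepsilon>0$. For every nondegenerate fixed point, exactly one of the following holds.

(a) $\Psi$ is one-sided. The fixed point solves Problem 1, and every solution induces the same plan.

(b) $\Psi$ is two-sided. The fixed point is not locally optimal: there are cheaper plans whose densities relative to $P$ are uniformly arbitrarily close to 1.

### 4.4 Conditions on the Data and Convergence Analysis

Let $M\succ0$ solve $M\Sigma_0M=\Sigma_T$, and put $\bar s=(M-I)x_0$. Expanding the squares shows that every plan satisfies
$$\mathbb E\|u\|^2=\mathbb E\|\bar s\|^2+\mathbb E\|x_T-Mx_0\|_{M^{-1}}^2+\mathbb E\|\zeta\|^2. \tag{13}$$
Thus $\bar u=G^\top\bar s$ is the minimum-energy input.

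**Theorem 2.** Suppose that 1 is not an eigenvalue of $M$, and fix nondegenerate Gaussian initial priors $\rho^{(0)}$. The following hold for all sufficiently small $\varepsilon$.

(a) If $M$ is one-sided, then $J^*_\varepsilon=J^{\mathcal N}_\varepsilon$. The optimal plan is unique and Gaussian, and alternating optimization converges to it. Full actuation is not required.

(b) If $M$ is two-sided, $m=n$ and $T\ge2$, then $J^*_\varepsilon<J^{\mathcal N}_\varepsilon$. No cluster point of alternating optimization is locally optimal for Problem 1.

*Proof.* For small $\delta>0$, let $M_\delta\succ0$ solve $M_\delta\Sigma_0M_\delta=\Sigma_T-\delta M$. Then $M_\delta=M+O(\delta)$. Define a nondegenerate Gaussian plan by
$$x_T|x_0\sim\mathcal N(M_\delta x_0,\delta M),\qquad \zeta\sim\mathcal N(0,\delta I)\text{ on }\ker G\text{, independently}. \tag{14}$$
Comparison with these plans shows that $\varepsilon\min_PF_{\rho^{(0)}}(P)\to\frac12\mathbb E\|\bar s\|^2$ as $\varepsilon\to0$.

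The quantity $\varepsilon\min_PF_{\rho^{(0)}}(P)$ bounds $\frac12\mathbb E\|u\|^2$ at every iterate, at every cluster point, and at every Gaussian minimizer. By (13), the covariances of all these plans converge uniformly to that of $(x_0,\bar u)$. Hence, for small $\varepsilon$,
$$\mathrm{Cov}(u_k)\succ0,\qquad \mathrm{Cov}(s)\succ\varepsilon I,$$
and $\Psi$ is close to $M$.

Cluster points and Gaussian minimizers are therefore nondegenerate fixed points. They have $\Lambda\succ0$ because $\Gamma\prec\varepsilon I$, and their $\Psi$ is one-sided exactly when $M$ is. Propositions 2 and 3 now give all claims except convergence.

In case (a), the cost decreases along the iterates and is continuous at the optimal cluster point. It therefore tends to $J^*_\varepsilon$. Bounded covariances, lower semicontinuity and uniqueness imply that the whole sequence converges. ∎

For the integrator, no smallness of $\varepsilon$ is needed.

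**Corollary 1.** Let $A_k=I$ and $B_k=B$, with $B$ invertible. Suppose that $\Sigma_T-\Sigma_0$ is definite. Then, for every $\varepsilon>0$, the unique optimal plan of Problem 1 is Gaussian. Alternating optimization converges to it from any nondegenerate Gaussian priors that are constant in $k$.

*Proof.* All $G_k$ are equal. For equal priors, $F_\rho$ is strictly convex and invariant under permutations of the inputs. The priors therefore remain equal at every iteration.

If their common covariance were singular at a cluster point, then $v^\top x_T=v^\top x_0$ for some $v\ne0$. This contradicts definiteness, so every cluster point is a nondegenerate fixed point.

By (9),
$$2(\Sigma_0-\Sigma_T)=(q-p)\Lambda\Gamma+\Gamma\Lambda(q-p).$$
Multiply on both sides by $\Lambda^{1/2}$ and test on eigenvectors of $\Lambda^{1/2}(q-p)\Lambda^{1/2}$. This shows that $q-p$ is definite. Since $p+q\prec0$, either $q\prec0$ or $p\prec0$. In the latter case, $\Pi_T\succ-\Pi_0\succ0$. Proposition 2 applies in both cases, and convergence follows as in Theorem 2. ∎

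## 5. MI Optimal Density Control with General Marginals

**Assumption 1.** The density $\mu_0$ is continuous, and $\mu_T$ is its image under $\nabla\varphi$ for some $\varphi\in C^2(\mathbb R^n)$. The eigenvalues of $\nabla^2\varphi$ stay in a compact subset of $(0,1)\cup(1,\infty)$.

Thus $\nabla\varphi$ is the optimal transport map. By continuity, $\nabla^2\varphi$ is either one-sided everywhere or two-sided everywhere. By Hadamard's inverse function theorem, $\bar s(x)=\nabla\varphi(x)-x$ is a bi-Lipschitz diffeomorphism. Write $\bar s=\bar s(x_0)$ and $\bar u=G^\top\bar s$, and define
$$\bar J_\varepsilon=\frac{\mathbb E\|\bar s\|^2}{2\varepsilon}-\frac{Tm}2\log2\pi\varepsilon+\sum_kh(\bar u_k)+\frac{h(\mu_0)-h(\mu_T)}2. \tag{15}$$
All limits in Sections 5 and 6 are taken as $\varepsilon\to0$.

### 5.1 Expansion of the Cost

Part (c) of the next lemma is a known expansion of entropic transport [17, 18, 19]. Appendix A proves it under our hypotheses and constructs the coupling that we need.

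**Lemma 4.** Let $\mu$ be a bounded continuous density with finite second moment. Let $\phi\in C^2$ have its Hessian between two positive multiples of $I$. Put
$$D_\phi(x,x')=\phi(x)-\phi(x')-\nabla\phi(x')^\top(x-x'),$$
$$\alpha_\varepsilon(x,x')=\frac{\mu(x)e^{-D_\phi(x,x')/\varepsilon}}{Z_\varepsilon(x)},\qquad Z_\varepsilon(x)=\int e^{-D_\phi(x,x')/\varepsilon}dx'.$$

(a) $\mathbb E_\mu\log Z_\varepsilon=\frac n2\log2\pi\varepsilon-\frac12\mathbb E_\mu\log|\nabla^2\phi|+o(1)$.

(b) There are couplings $\gamma_\varepsilon$ of $\mu$ with itself such that $\mathcal D[\gamma_\varepsilon\|\alpha_\varepsilon]\to0$ and $\gamma_\varepsilon(x,x')\ge\min\{\alpha_\varepsilon(x,x'),\alpha_\varepsilon(x',x)\}$.

(c) If $\nu$ is the image of $\mu$ under $-\nabla\phi$, then
$$\mathcal E(\nu,\mu)=-\varepsilon^{-1}\mathbb E_\mu[x^\top\nabla\phi(x)]+\tfrac12\{h(\mu)+h(\nu)\}-\tfrac n2\log2\pi\varepsilon+o(1).$$

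We describe a plan by $(x_0,x',\zeta)$, where $x_T=\nabla\varphi(x')$. The marginal constraints then say that $x_0$ and $x'$ both have law $\mu_0$. Apply Lemma 4 to $(\mu_0,\varphi)$ and set
$$Q_\varepsilon=\alpha_\varepsilon\otimes\mathcal N(0,\varepsilon I),\qquad P^0_\varepsilon=\gamma_\varepsilon\otimes\mathcal N(0,\varepsilon I),$$
where the second factor is a law on $\ker G$. Then $P^0_\varepsilon$ is a plan.

**Lemma 5.** Let $P_\varepsilon$ be plans for which $\mathcal D[P_\varepsilon\|Q_\varepsilon]$ is finite. Then
$$F(P_\varepsilon)=\bar J_\varepsilon+\mathcal D[P_\varepsilon\|Q_\varepsilon]+\sum_k\{h(u_k)-h(\bar u_k)\}+o(1). \tag{16}$$
If these divergences are bounded and $f_\varepsilon$ are uniformly bounded functions, then
$$h(u_k)-h(\bar u_k)\le\mathbb E[e^{f_\varepsilon(\bar u_k)}-1]-\mathbb E f_\varepsilon(u_k)+o(1). \tag{17}$$

*Proof.* Since $x_0$ and $x'$ have the same law,
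$$\mathbb E\|u\|^2=\mathbb E\|\bar s\|^2+2\mathbb ED_\varphi(x_0,x')+\mathbb E\|\zeta\|^2.$$
The total correlation is $\sum_kh(u_k)-h(u|x_0)$. Changes of variables give
$$h(u|x_0)=h(x',\zeta|x_0)+\mathbb E\log|\nabla^2\varphi|,\qquad \mathbb E\log|\nabla^2\varphi|=h(\mu_T)-h(\mu_0).$$
Writing out $\mathcal D[P_\varepsilon\|Q_\varepsilon]$ and using Lemma 4(a) yields (16).

For (17), apply the Donsker–Varadhan inequality to a small multiple of $(\|x'-x_0\|^2+\|\zeta\|^2)/\varepsilon$. This gives $\mathbb E\|u-\bar u\|^2=O(\varepsilon)$.

Let $\bar\rho_k$ be the law of $\bar u_k$. For $\delta>0$, the Donsker–Varadhan formula provides a probability density $\beta=e^b\mathcal N(0,I)$, with $b$ bounded and continuous, such that $\mathcal D[\bar\rho_k\|\beta]\le\delta$. Gibbs' inequality gives
$$h(u_k)\le-\mathbb E\log\beta(u_k)-\mathbb Ef_\varepsilon(u_k)+\int\beta\,(e^{f_\varepsilon}-1).$$
The first term on the right converges to a limit that is at most $h(\bar u_k)+\delta$. By Pinsker's inequality, replacing $\beta$ by $\bar\rho_k$ in the last term costs $O(\sqrt\delta)$. Let $\delta\to0$. ∎

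### 5.2 Dichotomy for the Optimal Value

**Theorem 3.** Suppose that Assumption 1 holds.

(a) If $\nabla^2\varphi$ is one-sided, then $J^*_\varepsilon=\bar J_\varepsilon+o(1)$.

(b) If $\nabla^2\varphi$ is two-sided, $m=n$ and $T\ge2$, then $\limsup(J^*_\varepsilon-\bar J_\varepsilon)<0$.

*Proof of (a).* Lemma 5, applied to $P^0_\varepsilon$ with $f_\varepsilon=0$, gives $J^*_\varepsilon\le\bar J_\varepsilon+o(1)$.

Reversal shifts $J^*_\varepsilon$ and $\bar J_\varepsilon$ by the same amount, so we may assume $\nabla^2\varphi\prec I$. Let $\nu$ be the law of $\bar s$, and let $\varphi^*$ be the convex conjugate of $\varphi$. Lemma 4(c) applies to $\mu_0$ with $\phi=\frac12\|\cdot\|^2-\varphi$, and to $\mu_T$ with $\phi=\varphi^*-\frac12\|\cdot\|^2$. In both cases, $-\nabla\phi$ maps the marginal to $\nu$. Subtracting the two expansions gives
$$\mathcal E(\nu,\mu_T)-\mathcal E(\nu,\mu_0)=\varepsilon^{-1}\mathbb E\|\bar s\|^2+\tfrac12\{h(\mu_T)-h(\mu_0)\}+o(1).$$
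The right side of (4) is therefore $\bar J_\varepsilon+o(1)$. ∎

*Proof of (b).* We find a profitable perturbation in a translation-invariant model and then insert many small copies of it into $P^0_\varepsilon$.

*Step 1: the model.* Fix $x_*$ with $\mu_0(x_*)>0$, and put $M=\nabla^2\varphi(x_*)$. Let $\kappa$ be the product of Lebesgue measure in $x$, the law $\mathcal N(0,M^{-1})$ for $v=x'-x$, and the standard Gaussian law for $\zeta\in\ker G$. Define
$$u=G^\top(Mx'-x)+\zeta,\qquad \eta_k=G_k^{-\top}u_k,\qquad y=(M-I)x,\qquad y'=(M-I)x'.$$
Given $(v,\zeta)$, each of $y,y',\eta_0,\eta_1$ is distributed as the same multiple of Lebesgue measure. With $\Theta_k=(G_kG_k^\top)^{-1}$, their differences are centered Gaussian vectors with the following covariances.

| Difference | Covariance |
|---|---|
| $\eta_0-\eta_1$ | $\Theta_0+\Theta_1$ |
| $\eta_k-y$ | $\Theta_k+M-I$ |
| $\eta_k-y'$ | $\Theta_k+M^{-1}-I$ |
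| $y'-y$ | $M+M^{-1}-2I$ |

Since $M$ is two-sided, some $\omega\ne0$ satisfies $\omega^\top(M-M^{-1})\omega=0$. For this vector,
$$\omega^\top(M^{\pm1}-I)\omega=\tfrac12\omega^\top(M+M^{-1}-2I)\omega>0.$$
Scaling $\omega$ gives a bounded, symmetric, nonempty open set $\Omega$ on which $\exp\{-\frac12\omega^\top(M^{\pm1}-I)\omega\}\le1/8$.

Choose a real function $w$ with Fourier support in $\Omega$ and $\|w(y)\|_{L^2(\kappa)}=1$. For $k=0,1$, let $f_k$ be the function of $\eta_k$ whose Fourier transform is $e^{\omega^\top\Theta_k\omega/2}\hat w(\omega)$.

By Plancherel's theorem and the table, (11) holds in $L^2(\kappa)$ with $\delta=1/64$ and conditioning on $x$ and $x'$. Functions of $y$ and of $y'$ with Fourier support in $\Omega$ have correlation at most $1/64$. Project $f_0+f_1$ onto their sums, as in the derivation of (12). Conditional expectations preserve Fourier support, so the residual $g$ belongs to
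$$\mathcal K=\{g\in L^2(\kappa):\mathbb E[g|x]=\mathbb E[g|x']=0\}.$$
By (12), the form $\mathcal Q$ in (10) is negative.

*Step 2: localization.* Bounded, compactly supported functions are dense in $\mathcal K$. Indeed, by Lemma 3, an element $g'\in\mathcal K$ orthogonal to them equals $\phi(x)+\chi(x')$. For almost every $v$, the function $\phi+\chi(\cdot+v)$ is in $L^2(\mathbb R^n)$. It follows that $\chi(\cdot+a)-\chi$ and $\phi(\cdot+a)-\phi$ are in $L^2(\mathbb R^n)$ for every $a$. Thus $g'(x+a,x'+a)-g'(x,x')$ lies in both $\mathcal K$ and $\mathcal K^\perp$, so it vanishes. A translation-invariant element of $L^2(\kappa)$ is zero.

We may therefore take $g$ bounded with compact support, and each $f_k$ a continuous, compactly supported function of $u_k$. Put $\ell(a)=a\log a-a+1$ and
$$\Delta=\int\Big\{\ell(1+g)+\sum_{k=0}^1\big(e^{f_k}-1-f_k(1+g)\big)\Big\}d\kappa.$$
Multiplying $g,f_0,f_1$ by $t$ makes $\Delta$ equal to $t^2\mathcal Q/2+O(t^3)$. After such a rescaling, $\Delta<0$ and $|g|\le1/8$.

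*Step 3: insertion.* Let $U$ be a ball around $x_*$, and let $c_j$ range over $U\cap L\sqrt\varepsilon\,\mathbb Z^n$. Let $\sigma_j$ be $\varepsilon^{n/2}\mu_0(c_j)$ times the image of $g\kappa$ under
$$(x,x',\zeta)\mapsto(c_j+\sqrt\varepsilon x,\ c_j+\sqrt\varepsilon x',\ \sqrt\varepsilon\zeta).$$
Define
$$w_j=\frac{d\sigma_j}{dQ_\varepsilon},\qquad f_{k,j}(u_k)=f_k\Big(\frac{u_k-G_k^\top\bar s(c_j)}{\sqrt\varepsilon}\Big).$$
Since $\bar s$ is bi-Lipschitz, a large fixed $L$ has three effects. The $\sigma_j$ have disjoint supports. For each $k$, the $f_{k,j}$ have disjoint supports. Finally, $f_{k,j}$ vanishes on the support of $\sigma_i$ when $i\ne j$.

For small $U$ and $\varepsilon$, we have $|w_j|\le1/4$. By Lemma 4(b), we also have $dP^0_\varepsilon/dQ_\varepsilon\ge1/2$ on the support of $w_j$. Each $\sigma_j$ has zero $x_0$- and $x'$-marginals. Hence $P_\varepsilon=P^0_\varepsilon+\sum_j\sigma_j$ is a plan.

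For $a\ge1/2$ and $|b|\le1/4$,
$$\ell(a+b)\le\ell(1+b)+\ell(a)+|a-1|.$$
Combine this with $\mathcal D[P^0_\varepsilon\|Q_\varepsilon]\to0$, Pinsker's inequality and Lemma 5. In (17), use $f_\varepsilon=\sum_jf_{k,j}$ for $k=0,1$ and $f_\varepsilon=0$ otherwise. We obtain
$$\begin{aligned}F(P_\varepsilon)-\bar J_\varepsilon\le o(1)+\sum_j\Big\{&\int\ell(1+w_j)\,dQ_\varepsilon\\&+\sum_{k=0}^1\Big(\mathbb E[e^{f_{k,j}(\bar u_k)}-1]-\int f_{k,j}(1+w_j)\,dQ_\varepsilon\Big)\Big\}.\end{aligned}$$

Divide the $j$th summand by $\varepsilon^{n/2}\mu_0(c_j)$ and return to the rescaled variables. The result tends to $\Delta$ as $(\varepsilon,c_j)\to(0,x_*)$, by dominated convergence. Domination holds because $\mu_0$ is bounded, the rescaled kernel has a uniform Gaussian bound, and $\|x\|\le\text{const}\cdot(1+\|v\|+\|\zeta\|)$ wherever $f_{k,j}\ne0$.

For a sufficiently small fixed $U$, a Riemann sum now gives
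$$\limsup\,(F(P_\varepsilon)-\bar J_\varepsilon)\le\frac{\Delta\,\mu_0(U)}{2L^n}<0.\qquad ∎$$

**Remark 3.** The optimal plan of maximum entropy density control minimizes $\mathcal D[\cdot\|Q_\varepsilon]$. By Lemma 5, it is within $o(1)$ of MI optimality in case (a). Caffarelli's contraction theorem [20] supplies examples of this case. Let $\mu_0\propto e^{-V}$ and $\mu_T\propto e^{-W}$ with smooth potentials. It suffices that $aI\preceq\nabla^2V\preceq bI$ and $b'I\preceq\nabla^2W\preceq a'I$, where $0<a\le b<b'\le a'$.

## 6. Loss Caused by Gaussian Priors

We return to Gaussian marginals. Let $\tau_1,\dots,\tau_n$ be the eigenvalues of $M$, and define
$$L_+=\frac12\sum_{\tau_i>1}\log\tau_i,\qquad L_-=\frac12\sum_{\tau_i<1}\log\frac1{\tau_i},\qquad L_*=\min\{L_+,L_-\}.$$

**Theorem 4.** Let $m=n$ and $T\ge2$, and suppose that no $\tau_i$ equals 1. Put $K=\max_k\|G_k^{-1}\|$ and $C=nT(5+\log K)$. Then
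$$\limsup_{\varepsilon\to0}\big|J^{\mathcal N}_\varepsilon-J^*_\varepsilon-(T-1)L_*\big|\le C.$$
The constant $C$ does not depend on the marginals.

*Proof.* An orthogonal change of coordinates makes $M$ diagonal. By (2), $K^2\ge T$ and
$$h(\bar s)-n\log K\le h(\bar u_k)\le h(\bar s).$$

*Step 1: the Gaussian value.* The plan (14) with $\delta=\varepsilon$ has divergence $O(\varepsilon)$ from $Q_\varepsilon$. For this plan and for the Gaussian minimizers, the covariances converge as in Theorem 2. Hence $h(u_k)\to h(\bar u_k)$ for both. Equation (16) gives $J^{\mathcal N}_\varepsilon=\bar J_\varepsilon+o(1)$.

*Step 2: lower bound on $J^*_\varepsilon$.* Fix a plan of finite cost and put
$$e=x_T-Mx_0,\qquad X=\varepsilon^{-1}\mathbb E\big[\|e\|^2_{M^{-1}}+\|\zeta\|^2\big].$$
In (5), take $z=\bar s+w$ with independent $w\sim\mathcal N(0,\varepsilon I)$. Define
$$r_k=G_k^{-\top}u_k-z=e+G_k^{-\top}\zeta_k-w.$$
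Let $r$ have $i$th coordinate $w_i$ if $\tau_i>1$ and $e_i$ if $\tau_i<1$. Then $\bar s+r$ is a function of $(z,u)$. Consequently,
$$\mathcal I(z;u_k)\ge h(z)-h(r_k),\qquad \mathcal I(x_0;u|z)\ge h(\bar s|z)-h(r).$$

Apply (1) to $r_k$ with $V=4\varepsilon K^2\mathrm{diag}(\max\{\tau_i,1\})$, and to $r$ with $V=2\varepsilon\,\mathrm{diag}(\min\{\tau_i,1\})$. This gives
$$\sum_kh(r_k)\le\frac{Tn}2\log(8\pi\varepsilon K^2)+TL_++\frac{2X+n}8,$$
$$h(r)\le\frac n2\log4\pi\varepsilon-L_-+\frac{X+n}4.$$
Moreover, $h(z)\ge h(\bar s)$ and $h(z)+h(\bar s|z)=h(\bar s)+\frac n2\log2\pi\varepsilon+\frac n2$.

By (13), the energy term of $F$ is $\mathbb E\|\bar s\|^2/(2\varepsilon)+X/2$. The terms in $X$ therefore cancel. Since $\frac12\{h(\mu_0)-h(\mu_T)\}=L_--L_+$, we obtain
$$F(P)\ge\bar J_\varepsilon-(T-1)L_+-Tn\log2K-n/4.$$
Reversal exchanges $L_+$ and $L_-$. Hence $J^*_\varepsilon\ge\bar J_\varepsilon-(T-1)L_*-C$.

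*Step 3: a non-Gaussian plan.* The one-sided case follows from Theorem 2, so let $M$ be two-sided. Partition $\mathbb R^n$ into grid cells with sides $\sqrt{\varepsilon/\tau_i}$. Put $\theta_i=\max\{\tau_i^{1/2},\tau_i^{-1/2}\}$.

Subdivide each cell in two ways. The first cuts every side with $\tau_i>1$ into $\lceil\theta_i\rceil$ equal parts and gives $d_+$ pieces. The second does the same to the sides with $\tau_i<1$ and gives $d_-$ pieces. Then $d_\pm\le2^{n-1}e^{L_\pm}$. Number the pieces in the same way in all cells.

Define a plan as follows.

1. Draw a cell according to $\mu_0$, and let $c$ be its lower corner.
2. Draw labels $l_+,l_-$ of pieces of the two kinds, each with its conditional law under $\mu_0$ given the cell. Use the *same* uniform variable in both quantile functions.
3. Given the cell and labels, draw $x_0$ and $x'$ independently, from $\mu_0$ restricted to piece $l_-$ and piece $l_+$ respectively.
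4. Put $x_T=Mx'$, and draw $\zeta\sim\mathcal N(0,\varepsilon I)$ on $\ker G$ independently.

Both $x_0$ and $x'$ have law exactly $\mu_0$.

On bounded sets of cells, the conditional label laws tend to uniform laws. The quantile coupling of two uniform laws on $d_+$ and $d_-$ points has fewer than $d_++d_-$ atoms. Thus $l=(l_+,l_-)$ satisfies
$$H(l)\le\max\{L_+,L_-\}+n\log2+o(1). \tag{18}$$
Independent labels would have entropy about $L_++L_-$. This difference is the source of the saving.

*Step 4: its cost.* We use the following consequence of (1), obtained by adding uniform noise on a grid box. Suppose that a grid-valued vector $\hat v$ converges in $L^2$ to a nondegenerate Gaussian $v$ while the boxes shrink. Then
$$H(\hat v)\le h(v)-\log(\text{box volume})+o(1). \tag{19}$$

Applied to $c$, this gives $h(x'|c)\ge\frac12\log|\varepsilon M^{-1}|-o(1)$. Also,
$$\mathcal I(x';x_0|c)\le\log\min\{d_+,d_-\},\qquad \|x'-x_0\|_M^2\le n\varepsilon.$$
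Under $Q_\varepsilon$, the law of $x'$ given $x_0$ is $\mathcal N(x_0,\varepsilon M^{-1})$. Therefore
$$\mathcal D[P\|Q_\varepsilon]\le L_*+n\big(\tfrac12+\log(2\sqrt{2\pi})\big)+o(1). \tag{20}$$

The number $(\tau_i-1)c_i$ lies on a grid of spacing $\sqrt\varepsilon(\theta_i-\theta_i^{-1})$. If this spacing is less than $\sqrt\varepsilon$, round the number to $\sqrt\varepsilon\,\mathbb Z$. Call the resulting vector $\hat s$. Its grid has spacings at least $\sqrt\varepsilon\,\theta_i/2$, so (19) gives
$$H(\hat s)\le h(\bar s)-\tfrac n2\log\varepsilon-L_+-L_-+n\log2+o(1).$$

Now consider
$$s_i=(\tau_i-1)c_i+\tau_i(x'_i-c_i)-(x_{0,i}-c_i).$$
Given $l$, each of the last two terms ranges over an interval of length at most $\sqrt\varepsilon$. Hence some function $\tilde s$ of $(\hat s,l)$ satisfies $\|s-\tilde s\|^2\le4n\varepsilon$. It follows that
$$\sum_k\mathbb E\|u_k-G_k^\top\tilde s\|^2\le(T+3)n\varepsilon.$$
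Combine $h(u_k)\le H(\hat s)+H(l)+h(u_k-G_k^\top\tilde s)$ with (1) and (18). This gives
$$\sum_k\{h(u_k)-h(\bar u_k)\}\le-TL_*+Tn\big(\tfrac12+\log(4K\sqrt{2\pi})\big)+\tfrac{3n}2+o(1). \tag{21}$$

Substituting (20) and (21) into (16) yields $J^*_\varepsilon\le\bar J_\varepsilon-(T-1)L_*+C+o(1)$. Together with Steps 1 and 2, this proves the theorem. ∎

## 7. Example

Consider two uncoupled integrators, $x_{k+1}=x_k+u_k\in\mathbb R^2$, with $T\ge2$. Let
$$\mu_{\rm ini}=\mathcal N(0,I),\qquad \mu_{\rm fin}=\mathcal N\big(0,\mathrm{diag}(\tau^2,\tau^{-2})\big),\qquad \tau>1.$$
The dynamics, the energy and both marginals split across the two coordinates. By Corollary 1, each coordinate on its own has a linear Gaussian optimal policy for every $\varepsilon$.

Nevertheless, running these two policies side by side is not optimal when $\varepsilon$ is small. Here $M=\mathrm{diag}(\tau,\tau^{-1})$ is two-sided, so Theorem 2 gives a strict improvement for every $\tau>1$. Theorem 4 shows that the best possible improvement over all linear Gaussian policies is
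$$\frac{T-1}2\log\tau,$$
up to an additive error $T(10+\log T)$, as $\varepsilon\to0$.

The construction in Section 6 explains why. To contract the second coordinate, the input must encode fine digits of that coordinate. To expand the first, the input must supply fine random digits. A Gaussian policy carries both sets of digits and pays for both at each later step. The better policy uses the digits removed from one coordinate as the randomness for the other.

## 8. Conclusion

For fully actuated systems, we characterized the nondegenerate Gaussian solutions that are globally optimal in MI optimal density control. The criterion is that the closed loop, relative to the free dynamics, only contracts or only expands. For a small MI weight, the same criterion decides the expansion of the optimal value for general marginals. When it fails for Gaussian marginals, Gaussian priors lose $(T-1)\min\{L_+,L_-\}$, up to a constant of the system.

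Our results do not cover process noise, degenerate fixed points, or two-sided transport in underactuated systems. The exact form of the optimal non-Gaussian prior also remains open.

## Appendix A. Proof of Lemma 4

(a) Substitute $x'=x+\sqrt\varepsilon v$. Then $D_\phi/\varepsilon$ converges locally uniformly to $\frac12v^\top\nabla^2\phi(x)v$. It also lies between two fixed positive multiples of $\|v\|^2$. Dominated convergence gives the claim.

(b) We combine Metropolis symmetrization with the block approximation of [21]. Let
$$\gamma'(x,x')=\min\{\alpha_\varepsilon(x,x'),\alpha_\varepsilon(x',x)\}.$$
Both marginals of $\gamma'$ equal $\mu-r$ for some $0\le r\le\mu$. After the substitution in (a), both arguments of the minimum converge to the same probability density. Fatou's lemma therefore gives $\int r\to0$.

Partition $\mathbb R^n$ into cubes $S$ of side $\sqrt\varepsilon$. Put $\gamma''(x,x')=r(x)r(x')/\int_Sr$ on each $S\times S$ with $\int_Sr>0$, and put $\gamma''=0$ elsewhere. Then $\gamma_\varepsilon=\gamma'+\gamma''$ couples $\mu$ with itself.

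Let $\bar r$ be the cube-wise average of $r$. On $S\times S$, we have $\alpha_\varepsilon\ge\text{const}\cdot\mu(x)\varepsilon^{-n/2}$. Since $\mu$ is bounded, $\gamma''/\alpha_\varepsilon\le C_1/\bar r$ there. Using $\gamma'\le\alpha_\varepsilon$, we get
$$\mathcal D[\gamma_\varepsilon\|\alpha_\varepsilon]\le\int r+\int\bar r\log(1+C_1/\bar r)\le\int r+C_2\int\bar r^{\,n/(n+1)}.$$
By Hölder's inequality, the last integral is at most a constant times
$$\Big(\int(1+\|x\|^2)\,\bar r\Big)^{n/(n+1)}.$$
This tends to zero because $r\le\mu$, $\int r\to0$, and $\mu$ has a finite second moment.

(c) Write $z=-\nabla\phi(x')$, so that $(x,x')$ follows a coupling $\gamma$ of $\mu$ with itself. Then
$$\varepsilon^{-1}\mathbb E[z^\top x]+\mathcal I(z;x)=-\varepsilon^{-1}\mathbb E[x^\top\nabla\phi(x)]+h(\mu)-\mathbb E\log Z_\varepsilon+\mathcal D[\gamma\|\alpha_\varepsilon].$$
Now use (a), (b) and $h(\nu)=h(\mu)+\mathbb E\log|\nabla^2\phi|$. ∎
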